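# Testing Probabilistic Circuits without Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Pote and Meel gave a randomized polynomial-time test that decides whether two probabilistic circuits are $\varepsilon$-close or $\eta$-far in total variation distance. We remove the randomness for weighted d-DNNFs. Our test never errs, and on circuits of size $s$ over $n$ variables it runs in quasi-polynomial time $s^{O(\log^2 n)}(\eta-\varepsilon)^{-O(\log n)}$, times a polynomial in the input length. Neither circuit needs to respect a variable order or a v-tree. When one circuit is an arbitrary decision-DNNF and the other is a structured d-DNNF, we obtain more: a deterministic, fully polynomial approximation of the distance with *relative* error.

## 1 Introduction

Probabilistic circuits (PCs) describe distributions on exponentially large domains while keeping inference tractable. Two circuits for the same task often come from different compilers or training runs, and then share no structure. To compare them, one asks whether the total variation (TV) distance between their distributions is at most $\varepsilon$ or at least $\eta$.

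Pote and Meel [1] solved this problem for PCs that support approximate counting and sampling, with weighted d-DNNFs as the central example. Their test $\mathsf{Teq}$ draws $O((\eta-\varepsilon)^{-2}\log\delta^{-1})$ samples and errs with probability at most $\delta$. Bhattacharyya, Cormode, Fu and Meel [2] later achieved relative error for circuits that share a v-tree. Their algorithm is also randomized.

Weighted counting on one d-DNNF needs no randomness. Comparing two is harder, since it is NP-hard even to decide whether they have a common model. We know of no published subexponential deterministic closeness test, even for two free binary decision diagrams (FBDDs) with uniform weights and a constant gap. This leaves the question: *can two unrelated circuits be tested for closeness without sampling from them?*

We give two positive answers.

1. **Arbitrary d-DNNFs.** A deterministic algorithm, $\mathsf{Dteq}$, meets the guarantee of $\mathsf{Teq}$ with $\delta=0$ in quasi-polynomial time (Theorems 1 and 2).
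2. **A decision-DNNF and a structured d-DNNF.** The distance has a deterministic fully polynomial approximation scheme, or FPTAS (Theorem 3). For these pairs we keep polynomial time, remove the randomness, and replace additive error by relative error.

The first result is the main one. It gives up the polynomial running time of $\mathsf{Teq}$, and neither result covers circuits with nondeterministic disjunctions.

Both results reduce TV distance to inner products of complex-weighted circuits. For the main result we cut each circuit into small factors, and replace the sum over a block of shared variables by a short sum. The terms of the short sum can be chosen using inner products on fewer variables, which gives a recursion. However, precision $\beta$ in the recursive calls yields only precision about $\sqrt\beta$, and this loss makes the recursion too expensive. We therefore shorten two disjoint blocks and combine the results so that only the *product* of their errors remains.

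Section 2 fixes notation and reviews earlier work. Section 3 presents $\mathsf{Dteq}$ and proves it correct. Section 4 states the FPTAS and the obstacles to going further, and Section 5 concludes. The remaining proofs are in Appendix A.

## 2 Background

We use the standard circuit classes [3]. The *scope* of a gate is the set of variables below it. In a d-DNNF, the children of a conjunction have disjoint scopes, and the children of a disjunction have disjoint sets of models. In a decision-DNNF, every disjunction has the form $(\neg x\wedge u_0)\vee(x\wedge u_1)$. This class contains the FBDDs.

A *v-tree* is a binary tree whose leaves are the variables. A d-DNNF is *structured*, or a d-SDNNF, if there is one v-tree such that the two inputs of each conjunction have their scopes under the two children of some node. OBDDs and SDDs are examples.

### 2.1 Probability distributions

Let $\varphi$ be a satisfiable circuit on $n\ge2$ variables. A literal weight function gives $x$ a rational weight $\mathtt w(x)\in(0,1)$ and gives $\neg x$ the weight $1-\mathtt w(x)$. The distribution $P(\varphi,\mathtt w)$ picks a model of $\varphi$ with probability proportional to the product of its literal weights. For the two inputs we write
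$$P_i=P(\varphi_i,\mathtt w_i),\qquad d=d_{TV}(P_1,P_2)=\tfrac12\sum_\sigma|P_1(\sigma)-P_2(\sigma)|.$$
The total bit length of the input is $L$.

For complex functions on the same variables, put $[f,g]=\sum_\sigma f(\sigma)g(\sigma)$, $\langle f,g\rangle=[\bar f,g]$ and $\|f\|^2=\langle f,f\rangle$. For a partial assignment $\rho$, the restriction $f_\rho$ is a function of the remaining variables.

**Definition 1.** An *orthogonal circuit* has three kinds of gates.

- A leaf computes the indicator function of a literal.
- A product gate multiplies two children with disjoint scopes.
- A sum gate has one or two children, with equal scopes and disjoint supports. It adds them with nonzero complex weights.

Its size is its number of gates. A scalar counts as a circuit on no variables. In algorithms, weights have rational real and imaginary parts.

No gate computes the zero function, and $\|f\|^2$ can be computed exactly in one bottom-up pass. The class is closed under conjugation, renaming of variables, and products on disjoint scopes. A restriction $f_\rho$ is either zero or has an orthogonal circuit no larger than $f$: delete the gates that become zero and absorb constants into weights. Each new weight is a product of at most size$(f)$ old ones.

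**Normal form.** In polynomial time we remove constants and unsatisfiable gates from a weighted d-DNNF, smooth it over all $n$ variables, and make it binary. We then weight the edge from a disjunction $u$ to a child $v$ by $\mathtt w(v)/\mathtt w(u)$, the ratio of their weighted model counts. The result is an orthogonal circuit computing $P(\varphi,\mathtt w)$.

Smoothing preserves the decision form. A d-SDNNF can be smoothed along its v-tree, so that every scope is exactly the set of leaves under a node [4]. We let $s\ge n$ bound the sizes of both normal forms. Our results also hold for smooth, deterministic, decomposable PCs given directly by normalized rational edge weights.

### 2.2 Related work

**Closeness testing.** $\mathsf{Teq}$ builds on an estimator of Canonne and Rubinfeld [5]. Equivalence has randomized polynomial-time tests for FBDDs [6] and d-DNNFs [7]. It has a deterministic one for an FBDD against an OBDD [8], which is the exact, unweighted ancestor of Theorem 3.

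**Distance approximation.** Computing TV distance exactly is #P-hard already for product distributions [9]. Deterministic schemes are known for product distributions and Markov chains [10], for mixtures with a fixed number of components and latent-tree Ising models on a common tree [11], and for certain spin systems [12]. The randomized scheme of [2] allows overlapping summands, which we do not, but it requires a common v-tree. General deterministic decomposable PCs cannot be reduced to that setting by conversion, since approximating them by tree-structured representations can take superpolynomial size [13]. Known pseudorandom generators treat read-once programs in an unknown order [14] and oblivious read-$k$ programs [15]. Our circuits are not oblivious, and their supports may be exponentially sparse.

**Techniques.** Several ingredients are borrowed.

- The integral in Lemma 1 is the Fourier representation of the intersection kernel [16]. Characteristic functions are also used for deterministic TV approximation in [12].
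- Randomized estimation of inner products from sampling and evaluation access is due to Van den Nest [17].
- Lemma 2 is the classical balanced decomposition [18, 19].
- Lemma 3 derandomizes sampled matrix multiplication [20] by a greedy rule in the style of herding [21].
- Combining two quadrature rules by inclusion–exclusion goes back to sparse grids [22].
- Theorem 3 uses the hierarchical SVD [23], and the principle from hard thresholding [24] that truncation to a generous rank is nearly nonexpansive.

The main new step is a self-reduction in which both choosing and evaluating a short sum are smaller instances of the original problem, with an error linear in that of the recursive calls.

## 3 $\mathsf{Dteq}$: a deterministic algorithm for closeness testing

The test uses two preprocessing lemmas, proved in Appendices A.1 and A.2.

**Lemma 1.** Given $\xi,\zeta\in(0,1)$, one can compute in time $\mathrm{poly}(L,\xi^{-1},\log\zeta^{-1})$ rationals $\mu_j\ge0$ with $\sum_j\mu_j\le1/2$, and orthogonal circuits $f_j,g_j$, such that
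$$\Big|\sum_j\mu_j\|f_j-g_j\|^2-d\Big|\le\xi d+\zeta.$$
The circuits $f_j$ and $g_j$ differ from the normal forms of $\varphi_1$ and $\varphi_2$ only in their weights. Their norms and the moduli of their weights are at most $2$.

**Lemma 2.** An orthogonal circuit of size at most $s$ on $n\ge9$ variables can be written, in polynomial time, as a sum of at most $s^3$ terms with disjoint supports. Each term is a product of four orthogonal circuits of size at most $s$. Their scopes partition the variables and have at most $4n/9$ variables each.

**The algorithm.** $\mathsf{Dteq}$ estimates the sum in Lemma 1. It uses a recursive routine $\mathsf{Ovl}(f,g,\alpha)$, which approximates $[f,g]$ to within $\alpha\|f\|\|g\|$.

> **Algorithm 1:** $\mathsf{Dteq}(\varphi_1,\mathtt w_1,\varphi_2,\mathtt w_2,\varepsilon,\eta)$
>
> 1. Set $\gamma\gets\eta-\varepsilon$.
> 2. Obtain $(\mu_j,f_j,g_j)_j$ from Lemma 1 with $\xi=\zeta=\gamma/8$.
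> 3. For each $j$, set $D_j\gets\|f_j\|^2+\|g_j\|^2-2\operatorname{Re}\mathsf{Ovl}(\bar f_j,g_j,\gamma/32)$.
> 4. Return $\mathsf{Accept}$ if $\sum_j\mu_jD_j\le(\varepsilon+\eta)/2$, and $\mathsf{Reject}$ otherwise.

$\mathsf{Ovl}$ expands $f$ and $g$ by Lemma 2 and treats each pair of terms $F,G$ separately. Among the sixteen pairs of their factors, some factor $a$ of $F$ and some factor $c$ of $G$ share at least $n/16$ variables. At least $n/9$ variables lie outside the scopes of both $a$ and $c$. So among the nine pairs of other factors, some $a'$ and $c'$ share at least $n/81$ variables. We can therefore write
$$F=a\,a'a'',\qquad G=c\,c'c'',\qquad |I|,|I'|\ge n/81, \tag{1}$$
where $I$ is the set of variables shared by $a,c$, and $I'$ is the set shared by $a',c'$. These two sets are disjoint.

A subroutine $\mathsf{Thin}$, given in Lemma 3, supplies sparse weight functions on the assignments to $I$ and to $I'$. Inside $\mathsf{Ovl}$, the symbols $n$ and $s$ denote the number of variables and the larger circuit size in the current call.

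> **Algorithm 2:** $\mathsf{Ovl}(f,g,\alpha)$
>
> 1. If $f=0$, $g=0$ or $n<9$, return $[f,g]$ exactly.
> 2. Set $\beta\gets\alpha/(11ns^3)$, and expand $f$ and $g$ by Lemma 2.
> 3. For each pair of terms $F,G$, factored as in (1), set $\lambda\gets\mathsf{Thin}(a,c,\beta)$, $\lambda'\gets\mathsf{Thin}(a',c',\beta)$, and
> $$\begin{aligned}z_{F,G}\gets{}&\sum_t\lambda(t)\,\mathsf{Ovl}(F_t,G_t,\beta)+\sum_{t'}\lambda'(t')\,\mathsf{Ovl}(F_{t'},G_{t'},\beta)\\&-\sum_{t,t'}\lambda(t)\lambda'(t')\,\mathsf{Ovl}(F_{tt'},G_{tt'},\beta),\end{aligned}$$
> where $t$ and $t'$ range over the supports of $\lambda$ and $\lambda'$.
> 4. Return $\sum_{F,G}z_{F,G}$.

**Theorem 1.** Let $\varphi_1,\varphi_2$ be satisfiable d-DNNFs with literal weights $\mathtt w_1,\mathtt w_2$, and let $0\le\varepsilon<\eta\le1$. The algorithm $\mathsf{Dteq}$ is deterministic, and:

- **A.** If $d_{TV}(P_1,P_2)\le\varepsilon$, it returns $\mathsf{Accept}$.
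- **B.** If $d_{TV}(P_1,P_2)\ge\eta$, it returns $\mathsf{Reject}$.

**Theorem 2.** With $\gamma=\eta-\varepsilon$, the algorithm $\mathsf{Dteq}$ uses $s^{O(\log^2n)}\gamma^{-O(\log n)}\,\mathrm{poly}(L)$ bit operations.

### 3.1 Proving the correctness of $\mathsf{Dteq}$

We prove Theorem 1 here and Theorem 2 in Appendix A.3.

Let $a,c$ be nonzero orthogonal circuits with scopes $A,C$, and let $I=A\cap C$ satisfy $1\le|I|\le n$. Put $W=\|a\|\|c\|$. For $\lambda:\{0,1\}^I\to\mathbb R$, define
$$M(\lambda)(y,z)=\sum_{t\in\{0,1\}^I}\lambda(t)\,a(t,y)\,c(t,z),$$
where $y$ assigns $A\setminus C$ and $z$ assigns $C\setminus A$. The map $M$ is linear, and $M(1)$ is the full sum over $I$.

**Lemma 3.** Let $\beta\in(0,1)$ and $N=\lceil1/\beta\rceil$. Suppose an oracle returns $[f,g]$ to within $\beta\|f\|\|g\|$ for orthogonal circuits on at most $|A|+|C|$ variables. A deterministic procedure $\mathsf{Thin}(a,c,\beta)$ makes at most $2nN^2$ oracle calls and returns $\lambda\ge0$, supported on at most $N$ assignments, with
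$$\sum_t\lambda(t)\|a_t\|\|c_t\|\le W,\qquad\|M(1-\lambda)\|^2\le8n\beta\,W^2. \tag{2}$$
Its other work is polynomial in $N$ and the length of its input.

*Proof.* For a partial assignment $\rho$ to $I$, let $1_\rho$ be the indicator of its extensions, and put
$$\pi(\rho)=\frac12\left(\frac{\|a_\rho\|^2}{\|a\|^2}+\frac{\|c_\rho\|^2}{\|c\|^2}\right).$$
This number is computable exactly. By Cauchy–Schwarz and the AM–GM inequality,
$$\|M(1_\rho)\|\le\|a_\rho\|\|c_\rho\|\le\pi(\rho)W. \tag{3}$$

We consider only $\rho$ with $\pi(\rho)>0$, and define $X_\rho=M(1_\rho)/\pi(\rho)$. Then $\|X_\rho\|\le W$ and $X_\emptyset=M(1)$. Both $\pi(\rho)$ and $M(1_\rho)$ are additive over the two values of a further variable. Hence $X_\rho$ is a convex combination of those of $X_{\rho0},X_{\rho1}$ that are defined.

*Estimating inner products.* Take two partial assignments $\rho,\rho'$. Let $t$ range over the variables of $I$ left free by $\rho$. Let $u$ range over a fresh copy of those left free by $\rho'$. Then
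$$\langle M(1_\rho),M(1_{\rho'})\rangle=\sum_{t,u,y,z}\Big(\bar a_\rho(t,y)\,c_{\rho'}(u,z)\Big)\Big(\bar c_\rho(t,z)\,a_{\rho'}(u,y)\Big).$$
Each parenthesis multiplies two circuits with disjoint scopes. It is therefore zero or an orthogonal circuit on $(t,u,y,z)$, which comprises at most $|A|+|C|$ variables. By (3), the product of the norms of the two parentheses is at most $\pi(\rho)\pi(\rho')W^2$. So one oracle call gives $\langle X_\rho,X_{\rho'}\rangle$ to within $\beta W^2$.

*Choosing the support.* We choose full assignments $t_1,\dots,t_N$ to $I$ in turn. Put $R_j=\sum_{i\le j}(X_{t_i}-X_\emptyset)$. In round $j$, define the score
$$S(\rho)=\operatorname{Re}\langle R_{j-1},X_\rho\rangle.$$
At most $j$ oracle calls estimate a score to within $2(j-1)\beta W^2$.

Start from $\rho=\emptyset$ and fix the variables one at a time. Among the extensions with $\pi>0$, always take one with the smallest estimated score. By convexity, some extension has true score at most $S(\rho)$. Each step thus raises the true score by at most $4(j-1)\beta W^2$. The resulting assignment $t_j$ satisfies
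$$\begin{aligned}\|R_j\|^2&=\|R_{j-1}\|^2+2\big(S(t_j)-S(\emptyset)\big)+\|X_{t_j}-X_\emptyset\|^2\\&\le\|R_{j-1}\|^2+8n(j-1)\beta W^2+4W^2.\end{aligned}$$
Summing over $j$ gives $\|R_N/N\|^2\le(4n\beta+4/N)W^2\le8n\beta W^2$.

Return $\lambda=\frac1N\sum_j1_{t_j}/\pi(t_j)$. Since $M(\lambda-1)=R_N/N$, the second inequality of (2) holds. The first follows from (3). Each of the $N$ rounds estimates at most $2n$ scores, which gives the bound on calls. ∎

The error in (2) has order $\sqrt\beta$. The next lemma shows that using two blocks restores order $\beta$.

**Lemma 4.** For orthogonal circuits $f,g$ on the same variables and $\alpha\in(0,1)$,
$$\big|\mathsf{Ovl}(f,g,\alpha)-[f,g]\big|\le\alpha\|f\|\|g\|,$$
where the oracle of $\mathsf{Thin}$ is $\mathsf{Ovl}(\cdot,\cdot,\beta)$.

*Proof.* We use induction on $n$, with step 1 as the base case. Calls made by $\mathsf{Thin}$ have at most $8n/9$ variables. By (1), the other calls have at most $80n/81$. The induction hypothesis therefore applies to all of them.

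Fix a pair $F,G$. Let $M$ be the map defined above for $(a,c)$, and let $M'$ be the one for $(a',c')$. For functions $\ell,\ell'$ on the assignments to $I,I'$, define the bilinear form
$$Z(\ell,\ell')=\sum_\sigma\ell(\sigma_I)\,\ell'(\sigma_{I'})\,F(\sigma)G(\sigma).$$
Then
$$[F,G]=Z(\lambda,1)+Z(1,\lambda')-Z(\lambda,\lambda')+Z(1-\lambda,1-\lambda'). \tag{4}$$
The number $z_{F,G}$ estimates the first three terms and omits the fourth.

*The estimated terms.* We have $Z(\lambda,1)=\sum_t\lambda(t)[F_t,G_t]$. Fixing $I$ affects only the factors $a$ and $c$. By (2), the error in this term is at most
$$\beta\sum_t\lambda(t)\|F_t\|\|G_t\|=\beta\|F\|\|G\|\sum_t\lambda(t)\frac{\|a_t\|\|c_t\|}{\|a\|\|c\|}\le\beta\|F\|\|G\|.$$
The same bound holds for $Z(1,\lambda')$. It also holds for $Z(\lambda,\lambda')$, because the corresponding double sum of norms factors into two sums of this kind.

*The omitted term.* Summing over $I$ and $I'$ first gives
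$$Z(1-\lambda,1-\lambda')=\sum M(1-\lambda)\cdot M'(1-\lambda')\cdot a''\cdot c'',$$
where the sum is over the remaining variables. Each remaining variable lies in one of $a,a',a''$ and in one of $c,c',c''$. As it is outside $I\cup I'$, it occurs in exactly two of the four displayed factors.

Such a sum is bounded in modulus by the product of the norms of its factors. To see this, merge two factors by summing over the variables they share. This is a matrix product, so the norm of the result is at most the product of the two norms. Every variable still present occurs in exactly two factors, and we repeat until a scalar is left. Applying (2) to both blocks gives
$$|Z(1-\lambda,1-\lambda')|\le\sqrt{8n\beta}\,\|a\|\|c\|\cdot\sqrt{8n\beta}\,\|a'\|\|c'\|\cdot\|a''\|\|c''\|=8n\beta\|F\|\|G\|.$$

By (4), $|z_{F,G}-[F,G]|\le11n\beta\|F\|\|G\|$. The terms $F$ have disjoint supports and number at most $s^3$, so $\sum_F\|F\|\le s^{3/2}\|f\|$. The same holds for $g$. The total error is at most $11ns^3\beta\|f\|\|g\|=\alpha\|f\|\|g\|$. ∎

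*Proof of Theorem 1.* Since $\|f_j\|,\|g_j\|\le2$, Lemma 4 shows that $D_j$ is within $\gamma/4$ of $\|f_j-g_j\|^2$. By Lemma 1 and $d\le1$,
$$\Big|\sum_j\mu_jD_j-d\Big|\le\frac\gamma8+\frac\gamma8+\frac\gamma8<\frac\gamma2.$$
The estimate is thus below $(\varepsilon+\eta)/2$ when $d\le\varepsilon$, and above it when $d\ge\eta$. ∎

**Using $\mathsf{Ovl}$ for counting.** With all weights equal to $1$, Lemma 4 estimates $\#(\varphi_1\wedge\varphi_2)$ to within $\alpha\sqrt{\#\varphi_1\cdot\#\varphi_2}$. This error is at most $\alpha\cdot\#(\varphi_1\vee\varphi_2)$. By inclusion–exclusion, the model count of the disjunction of two arbitrary d-DNNFs has a deterministic quasi-polynomial approximation scheme with relative error.

## 4 The complexity of deterministic testing

Table 1 compares our results with the earlier ones.

| Pair of circuits | Earlier guarantee | This paper |
|---|---|---|
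| d-DNNF, d-DNNF | randomized, additive error, polynomial time [1] | deterministic, additive error, quasi-polynomial time |
| decision-DNNF, d-SDNNF | as above; randomized with relative error given a common v-tree [2] | deterministic, relative error, polynomial time |

*Table 1: Guarantees for approximating TV distance.*

### 4.1 Upper bounds

**Theorem 3.** Let $\varphi_1$ be a satisfiable decision-DNNF, and let $\varphi_2$ be a satisfiable d-SDNNF given with its v-tree. For any literal weights and any $\xi\in(0,1)$, a deterministic algorithm computes $\hat d$ with
$$(1-\xi)\,d_{TV}(P_1,P_2)\le\hat d\le(1+\xi)\,d_{TV}(P_1,P_2)$$
in time $\mathrm{poly}(L,\xi^{-1})$.

For these pairs we can therefore distinguish $d\le\varepsilon$ from $d\ge2\varepsilon$ in polynomial time even when $\varepsilon$ is exponentially small. In that regime $\mathsf{Teq}$ draws exponentially many samples. The algorithm also decides whether $d=0$. The proof is in Appendix A.4.

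### 4.2 Hardness

Three observations show what stronger results would entail.

- A test running in time polynomial in $L$ and $\log\gamma^{-1}$ would compute $d$ exactly by binary search, which is #P-hard [9].
- Extending Theorem 3 to two decision-DNNFs would derandomize the FBDD equivalence test of [6]. To our knowledge this remains open.
- The uniform distribution on the models of $\varphi$ has distance $1-\#\varphi/2^n$ from the uniform distribution on $\{0,1\}^n$. Extending Theorems 1 and 2 to SDNNFs would therefore also derandomize additive counting for nondeterministic OBDDs, in quasi-polynomial time.

## 5 Conclusion and future work

Closeness of weighted d-DNNFs can be tested deterministically in quasi-polynomial time, with no compatibility between the circuits. For a decision-DNNF against a structured d-DNNF, the distance has an FPTAS. These are complexity results: the exponents are large, and we have not implemented the algorithms.

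Two questions remain for general d-DNNFs. Is there a deterministic polynomial-time closeness test? Is relative error achievable in polynomial time, even with randomness?

## A Proofs omitted from the paper

### A.1 Proof of Lemma 1

In a normal form, at most one child of a sum gate is nonzero on any assignment. Every nonzero value $P_i(\sigma)$ is therefore a product of at most $s$ edge weights. For real $\tau$, replacing each weight $\omega$ by $\omega^{1/2+\mathrm i\tau}$ gives an orthogonal circuit for the unit vector $P_i^{1/2+\mathrm i\tau}$.

Writing $p=P_1(\sigma)$ and $q=P_2(\sigma)$, put
$$D(\tau)=\big\|P_1^{1/2+\mathrm i\tau}-P_2^{1/2+\mathrm i\tau}\big\|^2=\sum_\sigma\Big(p+q-2\sqrt{pq}\,\cos\big(\tau\ln\tfrac pq\big)\Big).$$
The cosine term is read as $0$ when $pq=0$. Note that $0\le D\le4$.

Let $k(\tau)=\frac{2}{\pi(1+4\tau^2)}$. The characteristic function of the Cauchy distribution gives $\int_0^\infty k(\tau)\cos(\tau u)\,d\tau=\frac12e^{-|u|/2}$. Since $\sqrt{pq}\,e^{-|\ln(p/q)|/2}=\min(p,q)$, we obtain
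$$\int_0^\infty D(\tau)k(\tau)\,d\tau=d.$$
Also $\sqrt{pq}\,|\ln(p/q)|\le|p-q|$, because $x\le\sinh x$ for $x\ge0$. Hence $|D'(\tau)|\le4d$.

Put $T=2/\zeta$. The part of the integral beyond $T$ is at most $2/(\pi T)<\zeta/3$. Choose a rational $h\le\xi/(4(1+\ln T))$ within a factor $2$ of this bound. Let $\tau_j=(1+h)^j-1$, and let $\mu_j$ be the integral of $k$ over $[\tau_j,\tau_{j+1})\cap[0,T]$. Only $O(\xi^{-1}\log^2T)$ of these intervals are nonempty, and $\sum_j\mu_j\le1/2$.

On the $j$th interval, $\tau-\tau_j\le h(1+\tau)$. Therefore
$$\Big|\sum_j\mu_jD(\tau_j)-\int_0^TD(\tau)k(\tau)\,d\tau\Big|\le4dh\int_0^T(1+\tau)k(\tau)\,d\tau\le4dh(1+\ln T)\le\xi d.$$

Round the $\mu_j$ down to nonnegative rationals with total loss at most $\zeta/12$. This changes the sum by at most $\zeta/3$. Finally, round each weight $\omega^{1/2+\mathrm i\tau_j}$ with relative error at most $\nu=\zeta/(100s)$, and call the resulting circuits $f_j,g_j$. Each unit vector moves by at most $(1+\nu)^s-1\le\zeta/50$, so each squared distance changes by less than $\zeta/3$. All these numbers can be computed to the required precision in the stated time. ∎

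### A.2 Proof of Lemma 2

We first split a circuit on $n\ge2$ variables into at most $s$ products of two factors. Call a gate *large* if its scope has more than $2n/3$ variables. At each product gate, designate a child of largest scope as *heavy*. The other child is not large.

Descend from the root through all children of large sum gates and the heavy children of large product gates. Stop at the first gate that is not large, and let $V$ be the set of stopping gates. Each $v\in V$ is the heavy child of a large product gate. Its scope thus has between $n/3$ and $2n/3$ variables.

For each visited gate $u$ and each $v\in V$, define $h_{u,v}$ as follows.

- If $u\in V$, then $h_{u,v}$ is $1$ when $u=v$ and $0$ otherwise.
- If $u=\sum_i\omega_iu_i$ is large, then $h_{u,v}=\sum_i\omega_ih_{u_i,v}$.
- If $u=u_1u_2$ is large with heavy child $u_1$, then $h_{u,v}=h_{u_1,v}\,u_2$.

By induction, $u=\sum_vh_{u,v}\,v$, and the terms have pairwise disjoint supports. The scope of a nonzero $h_{u,v}$ is that of $u$ minus that of $v$.

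At a sum gate, the products $h_{u_i,v}\,v$ lie in the disjoint supports of the $u_i$. Since $v\ne0$, the functions $h_{u_i,v}$ also have disjoint supports. So, after deleting zeros, $h_{\mathrm{root},v}$ is an orthogonal circuit. It has at most one gate for each large gate, together with original gates that are not large. Its size is at most $s$.

Both factors of each term have between $n/3$ and $2n/3$ variables. For $n\ge9$, apply the same splitting to both. This gives at most $s^3$ terms with disjoint supports, each with four factors on at most $4n/9$ variables. ∎

### A.3 Proof of Theorem 2

Each recursive call has at most $80/81$ of its parent's variables, so the recursion depth is $O(\log n)$. If the parent's circuits have size at most $s$, then the calls of $\mathsf{Thin}$ have size at most $2s+1$, and the other calls have size at most $4s+3\le5s$. All circuits in the recursion therefore have size $s\,n^{O(1)}=s^{O(1)}$, where $s$ is now the original size.

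The precision shrinks by a factor $s^{O(1)}$ per level. Starting from $\alpha=\gamma/32$, every call has $N=\lceil1/\beta\rceil\le s^{O(\log n)}/\gamma$. A call makes at most $s^{O(1)}N^2$ further calls. The total number of calls is thus
$$\big(s^{O(\log n)}\gamma^{-2}\big)^{O(\log n)}=s^{O(\log^2n)}\gamma^{-O(\log n)}.$$

All arithmetic in $\mathsf{Ovl}$ is exact and rational. Going down one level multiplies the bit length of the weights by at most $s^{O(1)}$. Going up one level multiplies the largest bit length of the numbers involved by at most a polynomial in $s$ and $N$. Bit lengths therefore obey the displayed bound times $\mathrm{poly}(L)$. Lemma 1 produces $\mathrm{poly}(\gamma^{-1})$ top-level calls, and the theorem follows. ∎

### A.4 Proof of Theorem 3

We compile the decision circuit into the v-tree of the other circuit, truncating ranks along the way. The compiled function need not be accurate relative to $\|f-g\|$. We show that its inner product with $g$ is. Matrix norms below are Frobenius norms unless marked otherwise.

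**Lemma 5.** Let $Y,H$ be complex matrices of the same shape, with $\operatorname{rank}H\le r<R$. Let $Y'$ be a truncation of the SVD of $Y$ to its $R$ largest singular values, and put $\kappa=2\sqrt{r/(R-r)}$. Then
$$|\langle H,Y-Y'\rangle|\le\kappa\|Y-H\|^2,\qquad\|Y'-H\|^2\le(1+2\kappa)\|Y-H\|^2.$$

*Proof.* Put $E=Y-Y'$ and $\Delta=\|Y-H\|$. By the Eckart–Young theorem, the squared singular values of $Y$ beyond the $r$th sum to at most $\Delta^2$. Hence $\|E\|\le\Delta$ and $\|E\|_{\rm op}\le\Delta/\sqrt{R-r}$.

Let $\Pi$ project orthogonally onto the column space of $E$. Then $\Pi Y=E$, so $\|\Pi H\|\le2\Delta$. As $\Pi H$ has rank at most $r$,
$$|\langle H,E\rangle|=|\langle\Pi H,E\rangle|\le\sqrt r\,\|\Pi H\|\,\|E\|_{\rm op}\le\kappa\Delta^2.$$
The second claim follows from $\|Y'-H\|^2=\Delta^2-\|E\|^2+2\operatorname{Re}\langle H,E\rangle$. ∎

**Tree representations.** Let $\mathcal T$ be the v-tree of $\varphi_2$, and let $\mathcal T_S$ be its restriction to a set $S$ of variables. Each edge of $\mathcal T_S$ splits $S$ in two, and so turns a function on $S$ into a matrix.

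A *tree representation of width $R$* keeps a list of at most $R$ functions at each node. Lists at leaves are explicit. A function at an internal node is a linear combination of products of one function from each child's list. The root holds the represented function.

Widths add under sums and multiply under products on disjoint scopes. Inner products, orthonormalization of the lists, and SVD truncation across an edge take polynomially many matrix operations of dimension $\mathrm{poly}(R)$ [23]. Truncation shortens the list at that edge and lengthens no other list.

**Lemma 6.** Under the hypotheses of Theorem 3, let $(f,g)$ be a pair from Lemma 1. For $\xi,\zeta\in(0,1)$, one can deterministically approximate $\|f-g\|^2$ to within $\xi\|f-g\|^2+\zeta$. The time is polynomial in $\xi^{-1}$, $\log\zeta^{-1}$ and the length of $(f,g)$.

*Proof.* The gates of $g$ form a tree representation of width at most $s$. So if $z$ assigns the variables outside $S$, then $g_z$ has rank at most $s$ across every edge of $\mathcal T_S$.

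Treat each decision $\omega_0(\neg x\cdot u_0)+\omega_1(x\cdot u_1)$ in $f$ as a single gate with children $u_0,u_1$. The children are the constant $1$ when $x$ is the only variable. Put $m=2ns$ and $R=s+\lceil256m^2s/\xi^2\rceil$. With $r=s$, Lemma 5 then has $\kappa\le\xi/(8m)$.

Process the gates of $f$ with children before parents. At a gate $v$ with scope $S$, combine the stored representations of its children, obtaining width at most $R^2$. Truncate to rank $R$ across each edge of $\mathcal T_S$ in turn, and store the result. There are at most $m$ truncations in all. If $\tilde f$ is the function stored at the root, return
$$\|f\|^2+\|g\|^2-2\operatorname{Re}\langle g,\tilde f\rangle.$$
Here $\|f\|^2$ is the exact squared norm of the original circuit.

*Error analysis.* At any moment, let $F$ be the function computed at the root when each gate reached so far is replaced by its current stored function. Initially $F=f$, and finally $F=\tilde f$. Only truncations change $F$.

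Suppose the current gate $v$ holds the function $y$, and fix an assignment $z$ to the variables outside its scope. We claim that $F_z$ either does not depend on $y$, or equals $c_zy$ for a scalar $c_z$ that does not depend on $y$.

To prove this, descend from the root through the ancestors of $v$, none of which has been processed. A decision ancestor tests a variable outside the scope of $v$, so $z$ selects one branch. At a product ancestor, one child leads to $v$. The other has scope disjoint from that of $v$, so $z$ makes it a scalar. The descent ends either at $v$ or at a gate that does not depend on $v$, which proves the claim.

Let a truncation change $F$ into $F'$. For each $z$ with $F_z=c_zy$, apply Lemma 5 to $Y=c_zy$ and $H=g_z$. For the other $z$, we have $F'_z=F_z$. Summing over $z$ gives
$$|\langle g,F-F'\rangle|\le\kappa\|F-g\|^2,\qquad\|F'-g\|^2\le(1+2\kappa)\|F-g\|^2. \tag{5}$$
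Since $(1+2\kappa)^m\le2$, it follows that
$$|\langle g,f-\tilde f\rangle|\le2\kappa m\|f-g\|^2\le\tfrac\xi4\|f-g\|^2.$$
The returned value differs from $\|f-g\|^2$ by at most twice this amount.

*Finite precision.* We use backward-stable QR and singular value decompositions. Each numerical truncation is then an exact one, preceded and followed by a perturbation of the stored function of norm at most $\nu$. After each step we orthonormalize the lists, so that coefficient sizes are controlled by the norm of the stored function, and then round.

Truncation does not increase norms, and the weights have modulus at most $2$. If $4n\nu\le1$, induction over the gates shows that a stored function on $j$ variables has norm at most $5^{2j-1}$. Hence $\mathrm{poly}(n,R,\log\nu^{-1})$ bits of working precision suffice. The same induction, with a unit vector placed at $v$, gives $\sum_z|c_z|^2\le25^{2n}$.

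Each of the at most $2m$ perturbations therefore moves $F$ by at most $e=25^n\nu$. By (5), $\|F-g\|\le\sqrt2\,(\|f-g\|+2me)$ throughout. As $\|f\|,\|g\|\le2$, the error bound grows by only $O(me)$ when $me\le1$. This is at most $\zeta$ for a suitable $\nu$ with $\log\nu^{-1}=O(n+\log(m/\zeta))$. ∎

*Proof of Theorem 3.* All values of $P_1$ and $P_2$ have a common denominator of at most $2^L$. So either $d=0$ or $d\ge d_0:=2^{-L-1}$.

Apply Lemmas 1 and 6, each with relative error $\xi/8$ and additive error $\xi d_0/8$. Let $\tilde d$ be the $\mu_j$-weighted sum of the estimates. Combining the two guarantees gives
$$|\tilde d-d|\le\tfrac38\xi d+\tfrac14\xi d_0.$$
If $d=0$, then $\tilde d\le d_0/4$. If $d\ge d_0$, then $|\tilde d-d|\le\frac58\xi d$ and $\tilde d\ge3d_0/8$. Return $0$ when $\tilde d\le d_0/4$, and return $\tilde d$ otherwise. ∎
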